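\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\alg}[1]{\texttt{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\Ind}{I^{1}_{\epsilon+}(\mathcal{Y}^v_*)}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dsum}{d_{\Sigma}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\title{The Price of Unknown Smoothness in\\ Multi-Objective Optimistic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-objective optimistic optimization, not knowing the smoothness costs almost nothing. We show that this fails for several objectives, and we determine the cost. Consider $m\ge2$ noiseless H\"older objectives on $[0,1]^n$, each smooth with respect to its own translation-invariant semi-metric. Let $d_j$ bound the near-optimality dimension of every Pareto optimal vector in the $j$th semi-metric, under a doubling-type condition. If the semi-metrics are known, then $\epsilon^{-(m-1+\max_j d_j)}$ evaluations, up to logarithmic factors, bring the additive epsilon indicator down to $\epsilon$. If they are unknown, a randomized algorithm does the same with exponent $m-1+\sum_j d_j$. Our main result is that the passage from the maximum to the sum is unavoidable, even when only one semi-metric is hidden. For every $\beta>0$, both exponents are optimal to within $\beta$ once $n$ and a regularity constant are large enough. The hard problems have periodic semi-metrics and are built from norm forms over finite fields. A polynomial gap persists for seminorms: on a bi-objective class in dimension $17$, the exponent is at most $5$ when the seminorms are known and at least $11/2$ when they are not.
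\end{abstract}

\section{Introduction}

When a design is judged by several criteria, the goal of optimization is to approximate the set of best compromises, the \emph{Pareto front}. The criteria are often available only through expensive evaluations, and they often respond to different features of the design. One would like to know how many evaluations the whole front requires, and how much must be known about the criteria beforehand.

For one objective, optimistic methods give an encouraging answer. The objective is assumed to be smooth with respect to a semi-metric, and the convergence rate is governed by the \emph{near-optimality dimension}. Munos~\cite{munos} showed that, given a suitable hierarchical partition, the algorithm does not need the semi-metric. Later algorithms match their optimally tuned counterparts up to logarithmic factors~\cite{grill,bartlett}, and there is recent work on learning the partition as well~\cite{sunkara}. A polynomial price of adaptation is known for cumulative regret under noise~\cite{locatelli}, which is a different performance measure.

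Al-Dujaili and Suresh~\cite{mosoo} carried this approach to $m$ objectives with their algorithm \alg{MO-SOO}. In their model each objective has its own unknown semi-metric and its own near-optimality dimension. Their loss bound is governed by the largest of the objective-wise complexities, which suggests that a multi-objective problem is as hard as its hardest objective even when the smoothness is unknown. Two matters are left open. First, their bound on the additive epsilon indicator stops at a problem-dependent constant, the conflict dimension, so it gives no rate of convergence to the whole front. Second, one given partition must be well shaped for all $m$ semi-metrics at once. This excludes objectives with different geometries.

This paper settles both matters for translation-invariant semi-metrics. We assume that the objectives are H\"older continuous, and that near every Pareto optimal vector the near-optimality dimension in the $j$th semi-metric is at most $d_j$ (Section~\ref{sec:assumptions}). The number of evaluations needed for accuracy $\epsilon$ then has the following exponents in $1/\epsilon$:
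\[
\begin{array}{ll}
\dmax=m-1+\max_j d_j &\text{if the semi-metrics are known,}\\[2pt]
\dsum=m-1+\sum_j d_j &\text{if they are unknown.}
\end{array}
\]
The upper bounds hold up to logarithmic factors in every dimension $n$ (Theorem~\ref{thm:upper}). The lower bounds come within any $\beta>0$ of these exponents, for a dimension and a regularity constant that depend on $\beta$ but not on $\epsilon$ (Theorem~\ref{thm:lower}). Thus, when the $d_j$ are equal, ignorance multiplies the near-optimality dimension by the number of objectives.

The cause has no single-objective counterpart. One objective can confine the useful solutions to a thin set. That set may look small in each of many candidate geometries for another objective, and yet no evaluation, \emph{on or off the set}, tests many candidates at once. Our main task is to construct such sets in a fixed dimension.

Earlier complexity results for continuous multi-objective problems include lower bounds for comparison-based methods~\cite{teytaud} and upper bounds under a known Gaussian process prior~\cite{nika}. We know of none that separates known from unknown smoothness. The closest precedent for our lower bounds is the hardness of sampling ridge functions on a ball~\cite{mayer}. There, a bump is hidden at the boundary, beyond which the algorithm may not evaluate. Here the domain is a cube and the algorithm may leave the thin set freely. Our proof that this does not help uses the norm forms of Koll\'ar, R\'onyai and Szab\'o~\cite{krs}. The upper bounds combine a grid of targets, as in~\cite{py}, with the subset-sum doubling argument of Erd\H{o}s and R\'enyi~\cite{er} and the commutation idea behind the selection rule of Goldenshluger and Lepski~\cite{gl}.

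Section~\ref{sec:background} fixes the notation and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:analysis} proves the upper and lower bounds and illustrates the gap with seminorms. Section~\ref{sec:conclusion} concludes.

\section{Formal Background}\label{sec:background}

\subsection{Multi-Objective Optimization}

We minimize a continuous map $\f=(f_1,\dots,f_m):\X\to[0,1]^m$, where $\X=[0,1]^n$ and $m\ge2$. A vector $y$ \emph{dominates} $y'$ if $y\ne y'$ and $y_j\le y'_j$ for all $j$. The Pareto front $\Y^*$ consists of the non-dominated vectors of $\f(\X)$. By compactness, every vector of $\f(\X)$ lies in $\Y^*$ or is dominated by a vector of $\Y^*$.

An algorithm with budget $v$ evaluates $\f$ exactly at no more than $v$ points, chosen adaptively and possibly at random. Its approximation set $\Y^v_*$ consists of the non-dominated vectors it has observed. Only evaluations are counted.

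\begin{definition}[Additive epsilon indicator~\cite{zitzler}]
\[
\Ind=\sup_{y\in\Y^*}\ \min_{y'\in\Y^v_*}\ \max_{1\le j\le m}(y'_j-y_j).
\]
\end{definition}

For $y\in\Y^*$, the set of \emph{$\eta$-optimal states} is
\[
\X_y^\eta=\{x\in\X: f_j(x)\le y_j+\eta\text{ for all }j\}.
\]
Hence $\Ind\le\epsilon$ exactly when every $\X_y^\epsilon$ contains an evaluated point.

\subsection{Optimistic Optimization}

An optimistic method spends its evaluations on states that may still be optimal. Its cost depends on how many of these states can be told apart at each accuracy.

\begin{definition}[Invariant semi-metric]
An invariant semi-metric is a function $\ell:\mathbb{R}^n\to[0,\infty)$ with $\ell(0)=0$ and $\ell(-w)=\ell(w)$. The distance between $x$ and $x'$ is $\ell(x-x')$, and it may vanish for $x\neq x'$. If $\ell$ is subadditive, we call it an invariant pseudo-metric.
\end{definition}

Let $\N(S,\ell,\sigma)$ be the least number of sets of $\ell$-diameter at most $\sigma$ that cover $S$. Intersecting covers gives
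\begin{equation}\label{eq:product}
\N\big(S,\max_j\ell_j,\sigma\big)\le\prod_{j}\N(S,\ell_j,\sigma).
\end{equation}
We call an algorithm \emph{informed} if it is given the semi-metrics of the objectives, and \emph{blind} otherwise.

\section{Optimistic Optimization without a Common Partition}\label{sec:algorithm}

We describe one algorithm, \alg{MO-Zoom}, in an informed and a blind version. They differ only in a subroutine called \alg{Estimate}.

\subsection{From Single- to Multi-Objective Optimization}

Given the budget $v$, put
\[
M=\lceil v^{\ln v}\rceil,\qquad G=\tfrac1M\{0,\dots,M\}^n,\qquad r=\lceil2\log_2|G|\rceil,
\]
\[
\kappa=(6r)^n,\qquad \Gamma=150\,r(r+5),\qquad \delta_h=2^{-h}.
\]
For fixed $n$, the numbers $r$, $\kappa$ and $\Gamma$ are polylogarithmic in $v$. At depth $H$, the algorithm minimizes over the grid $G$ each of the Chebyshev functions
\[
g_z(x)=\max_j\,(f_j(x)-z_j)\in[0,2],\qquad z\in Z_H=(\delta_H\mathbb{Z}\cap[-1,1])^{m-1}\times\{0\}.
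\]

\subsection{The \alg{MO-Zoom} Algorithm}\label{sec:mozoom}

Let $H_{\max}=\lceil\log_2v\rceil$ and $b_H=\lfloor v/(3\kappa H_{\max}H|Z_H|)\rfloor$. For every $1\le H\le H_{\max}$ with $b_H\ge1$, and every $z\in Z_H$, the algorithm performs the following run.

\begin{enumerate}
\item Set $R_0=G$ and $t_0=7$.
\item For $h=0,\dots,H-1$:
\begin{enumerate}
\item Let $\varphi=\min(g_z,t_h)$ on $R_h$, and $\varphi=t_h$ on $G\setminus R_h$.
\item Compute $\hat\varphi=\alg{Estimate}(\varphi,R_h,\delta_{h+1},b_H)$.
\item Set $t_{h+1}=\min_G\hat\varphi+6\delta_{h+1}$ and $R_{h+1}=\{\hat\varphi\le t_{h+1}+\delta_{h+1}\}$.
\end{enumerate}
\item Evaluate $\f$ at one point of $R_H$.
\end{enumerate}

The call $\alg{Estimate}(\varphi,R,\sigma,b)$ tries to approximate $\varphi$ uniformly on $G$ to within $\sigma$. Reading $\varphi$ costs one evaluation inside $R$ and nothing outside $R$. Wherever the rules below assign no value, we set $\hat\varphi=t_h$.

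\paragraph{Informed version.}
For each $j$, split $R$ into $\N(R,\ell_j,\sigma)$ parts of $\ell_j$-diameter at most $\sigma$. If there are more than $b$ parts in total, stop. Otherwise evaluate one point of each part, use its $j$th objective value throughout that part, and compute $\hat\varphi$ from these values by the formula for $\varphi$.

\paragraph{Blind version.}
We first cut $G$ into tiles, so that small translations stay inside $G$. Lengths in this paragraph are in units of $1/M$. Split the integers of $[0,M/2]$ into $\{0\}$ and the nonempty pieces $[2^i,2^{i+1})\cap[0,M/2]$. Split those of $(M/2,M]$ in the same way by their distance to $M$. Give the piece with index $i$ the step $\lfloor2^i/(2r)\rfloor$, and give the two endpoints the step $0$. A \emph{tile} $Q$ is a product of $n$ pieces. Its step set $U$ consists of the integer vectors whose coordinates are bounded in absolute value by the corresponding steps. Write $rU$ for the $r$-fold sumset and $Q^+=Q+2rU$.

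A piece with index $i$, enlarged by $2r$ steps on both sides, stays in $[0,M]$ and has at most $3\cdot2^i$ points. Consequently:
\begin{itemize}
\item there are at most $\kappa$ tiles, and $Q^+\subseteq G$ for each of them;
\item $Q^+$ splits into at most $\kappa$ blocks, within each of which all differences lie in $U$.
\end{itemize}
A \emph{shape} is a set of the form $A=\{0,w_1\}+\dots+\{0,w_r\}$ with $w_i\in U$. There are at most $|G|^r$ shapes, and each lies in $rU$. Each tile is processed as follows.

\begin{enumerate}
\item If $|R\cap Q^+|\le b$, read $\varphi$ on all of $Q$ and go to the next tile.
\item Form $T\subseteq Q^+$ by keeping each point independently with probability $\pi=b/|R\cap Q^+|$. If $|T\cap R|>2b$, go to the next tile. Otherwise read $\varphi$ on $T$.
\item \emph{Accept} a shape $A$ if $\pi|A|\ge\Gamma$ and $|\varphi(x')-\varphi(x'')|\le\sigma/3$ for all $x'\in T\cap(Q+rU)$ and $x''\in T\cap(x'+A)$.
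\item Choose any accepted $A$. For $x\in Q$, let $\hat\varphi(x)$ be a median of $\varphi$ over $T\cap(x+A)$.
\end{enumerate}

Each call costs at most $2\kappa b$ evaluations, so the algorithm respects its budget. The blind version needs only $m$, $n$ and $v$. It searches the shapes exhaustively, and we make no claim of computational efficiency.

\subsection{A Worked Example}

Take $m=n=2$, $\ell_1(w)=|w_1|$, $\ell_2(w)=|w_2|$ and $R=G$. The informed version cuts the square into vertical strips for $f_1$ and horizontal strips for $f_2$, and spends about $2/\sigma$ evaluations. The blind version treats $g_z$ as one function, and its guarantee requires about $\sigma^{-2}$ evaluations. This looks wasteful, since one could try to learn the geometry of each objective separately. Section~\ref{sec:lower} shows that in general no algorithm can avoid the product.

\section{Convergence Analysis}\label{sec:analysis}

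We state the assumptions, bound the indicator of \alg{MO-Zoom}, and then show that its exponents cannot be improved.

\subsection{Assumptions}\label{sec:assumptions}

Let $D\ge1$ and $\mathbf d=(d_1,\dots,d_m)\in[0,\infty)^m$. The class $\mathcal F(n,D,\mathbf d)$ consists of the maps $\f:[0,1]^n\to[0,1]^m$, together with invariant semi-metrics $\ell_1,\dots,\ell_m$, that satisfy the following for every $j$.

\begin{enumerate}[label=A\arabic*]
\item\label{a1} \textbf{(objective-wise smoothness)}: $|f_j(x)-f_j(x')|\le\ell_j(x-x')$ for all $x,x'\in\X$.
\item\label{a2} \textbf{(H\"older continuity)}: $|f_j(x)-f_j(x')|\le D\|x-x'\|_\infty^{1/D}$ for all $x,x'\in\X$.
\item\label{a3} \textbf{(near-optimality dimension)}: for all $y\in\Y^*$, $\eta>0$ and $\lambda\ge1$,
\[
\N(\X_y^\eta,\ell_j,\eta/\lambda)\le D\lambda^D\max(1,\eta^{-d_j}).
\]
\end{enumerate}

\begin{remark}
Assumption~\ref{a1} is the smoothness assumption of~\cite{mosoo}, restricted to invariant semi-metrics. Assumption~\ref{a2} serves only to pass to a grid. Assumption~\ref{a3} measures near-optimality at every Pareto optimal vector, whereas~\cite{mosoo} measures it at the minimum of each objective. If $\ell_j$ is a doubling pseudo-metric, the case $\lambda=1$ implies the others, with a larger $D$.
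\end{remark}

\subsection{Finite-Time Performance}

\subsubsection{Bounding the Loss of One Run}

\begin{lem}\label{lem:estimate}
Suppose that $|\varphi(x)-\varphi(x')|\le\ell(x-x')$ on $G$ for an invariant semi-metric $\ell$, and that $b\ge2\Gamma\kappa\,\N(R,\ell,\sigma/(3r))$. Then, with probability at least $1-5/|G|$, the blind version of \alg{Estimate} satisfies $\max_G|\hat\varphi-\varphi|\le\sigma$.
\end{lem}

\begin{proof}
Fix a tile with $|R\cap Q^+|>b$. On the other tiles there is no error.

\emph{A good shape exists.} Let $B=\{w\in U:\ell(w)\le\sigma/(3r)\}$. The intersection of a block of $Q^+$ with a set of $\ell$-diameter at most $\sigma/(3r)$ lies in a translate of $B$. Hence $|R\cap Q^+|\le\kappa\,\N(R,\ell,\sigma/(3r))\,|B|$, and so $\pi|B|\ge2\Gamma$.

For any finite set $A$ we have $\sum_{w\in B}|A\cap(A+w)|\le|A|^2$. If $|A|\le|B|/2$, some $w\in B$ therefore gives $|A+\{0,w\}|\ge\frac32|A|$. Start from $\{0\}$, repeat this step as long as possible, and pad with $w=0$. Since $(3/2)^r\ge|G|\ge|B|$, we obtain a shape $A^*$ with generators in $B$ and $|A^*|>|B|/2$. Thus $\pi|A^*|\ge\Gamma$. Adding one generator at a time, which keeps us inside $Q^+$, gives
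\begin{equation}\label{eq:shift}
|\varphi(x+w)-\varphi(x)|\le\sigma/3\qquad(x\in Q+rU,\ w\in A^*).
\end{equation}
In particular, $A^*$ is accepted.

\emph{The sample is representative.} Consider all shapes $A$ with $\pi|A|\ge\Gamma$, all $x\in Q+rU$, and all sets $E\subseteq G$ that are the preimage under $\varphi$ of an interval or of its complement. There are at most $2|G|^{r+3}$ such triples. By Bernstein's inequality, each satisfies
\begin{equation}\label{eq:sample}
\Big|\,|T\cap E\cap(x+A)|-\pi|E\cap(x+A)|\,\Big|<\pi|A|/8
\end{equation}
except with probability $2e^{-\Gamma/150}\le2|G|^{-r-5}$. Also $|T\cap R|\le2b$ except with probability $e^{-b/3}\le|G|^{-2}$. There are at most $|G|$ tiles, so all these events hold together with probability at least $1-5/|G|$. Assume that they do.

\emph{Every accepted shape works.} Let $A$ be accepted and let $x\in Q$. By~\eqref{eq:sample} with $E=G$, there is $w\in A^*$ with $x'=x+w\in T$. No sample point of $x'+A$ has a value more than $\sigma/3$ away from $\varphi(x')$. By~\eqref{eq:sample}, more than $\frac78|A|$ elements $a\in A$ therefore satisfy $|\varphi(x'+a)-\varphi(x')|\le\sigma/3$. For these $a$, applying~\eqref{eq:shift} at $x$ and at $x+a$ gives $|\varphi(x+a)-\varphi(x)|\le\sigma$.

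By~\eqref{eq:sample} again, more than $\frac34\pi|A|$ sample points of $x+A$ have values within $\sigma$ of $\varphi(x)$, and fewer than $\frac14\pi|A|$ do not. So the median is within $\sigma$ of $\varphi(x)$.
\end{proof}

\begin{lem}\label{lem:zoom}
Consider a run, and write $g=g_z$ and $g^*=\min_Gg$. If its first $h$ calls to \alg{Estimate} reach their requested accuracy, then on $G$,
\[
t_h\ge g^*+5\delta_h\qquad\text{and}\qquad\{g\le t_h\}\subseteq R_h\subseteq\{g\le g^*+9\delta_h\}.
\]
In particular, the next call is applied to $\varphi=\min(g,t_h)$.
\end{lem}

\begin{proof}
The case $h=0$ follows from $0\le g\le2$. Assume the claim for $h$, assume that the next call is accurate, and put $\delta=\delta_{h+1}$. Since $\min\varphi=g^*$, we have $g^*+5\delta\le t_{h+1}\le g^*+7\delta$. If $g(x)\le t_{h+1}$, then $\hat\varphi(x)\le t_{h+1}+\delta$, so $x\in R_{h+1}$. If $x\in R_{h+1}$, then $\varphi(x)\le g^*+9\delta<t_h$, so $g(x)=\varphi(x)\le g^*+9\delta$.
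\end{proof}

\subsubsection{Bounding the Additive Epsilon Indicator}

\begin{thm}[$\Ind$ for \alg{MO-Zoom}]\label{thm:upper}
There are constants $c$ and $v_0$, depending only on $m,n,D,\mathbf d$, such that the following hold for every problem in $\mathcal F(n,D,\mathbf d)$ and every $v\ge v_0$.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-1/v$, the blind version satisfies
\[\Ind\le\big((\ln v)^c/v\big)^{1/\dsum}.\]
\item The informed version satisfies
\[\Ind\le\big((\ln v)^c/v\big)^{1/\dmax}.\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $H\le H_{\max}$ and $y\in\Y^*$. Choose $z\in Z_H$ with $|z_j-(y_j-y_m)|\le\delta_H$ for all $j$. Then $g_z-y_m$ is within $\delta_H$ of $\max_j(f_j-y_j)$. For large $v$, Assumption~\ref{a2} provides a grid point whose objective values are within $\delta_H$ of $y$. Hence $g^*\le y_m+2\delta_H$, and
\[
\{g_z\le g^*+9\delta_h\}\subseteq\X_y^{12\delta_h}\qquad(h\le H).
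\]
By Lemma~\ref{lem:zoom}, we have $R_h\subseteq\X_y^{12\delta_h}$ as long as the calls of this run are accurate. If they are all accurate, the run evaluates a point of $\X_y^{12\delta_H}$.

(a) The function $\min(g_z,t_h)$ satisfies the smoothness hypothesis of Lemma~\ref{lem:estimate} with $\ell=\max_j\ell_j$. By~\eqref{eq:product} and Assumption~\ref{a3} with $\lambda=72r$, the budget hypothesis holds if
\[
b_H\ge2\Gamma\kappa\,\big(D(72r)^D\big)^m\,\delta_H^{-\sum_jd_j}.
\]
Since $|Z_H|\le(3/\delta_H)^{m-1}$, this follows from $\delta_H^{-\dsum}\le v/(\ln v)^{c'}$ for a suitable constant $c'$. Take the largest such $H$. Because $\dsum\ge1$, it lies between $1$ and $H_{\max}$ for large $v$.

Consider the runs at this depth whose $z$ was chosen for some $y\in\Y^*$. They make at most $v$ calls in total, each with fresh randomness. So all these calls are accurate with probability at least $1-5v/|G|\ge1-1/v$. In that case $\Ind\le12\delta_H$, which gives the claim.

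(b) By Assumption~\ref{a1}, an informed call is accurate if $b_H\ge\sum_j\N(R_h,\ell_j,\delta_{h+1})$. By Assumption~\ref{a3}, this sum is at most $mD\,24^D\delta_H^{-\max_jd_j}$. Choose $H$ as in (a), with $\dmax$ in place of $\dsum$.
\end{proof}

\begin{remark}
Suppose that for each $\sigma$, one of the sets $\{\ell_j\le\sigma\}$ is contained in all the others. This holds when the $\ell_j$ are powers of one norm, as in the examples of~\cite{mosoo}. Then the product in~\eqref{eq:product} can be replaced by a maximum, and the same proof gives the blind version the exponent $\dmax$. A price can arise only when the objectives have different geometries.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

The argument has three steps. We construct a set whose small linear images cannot be explored simultaneously, turn such sets into multi-objective problems, and then choose the parameters.

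\subsubsection{Hiding a Point behind a Small Image}

We use two published results, both valid over any field.
\begin{description}
\item[Koll\'ar--R\'onyai--Szab\'o~\cite{krs}.] Suppose that for each $l$ the elements $a_{l1},\dots,a_{lk}$ are distinct. Then, for any $c_1,\dots,c_k$, the system $\prod_{l=1}^k(X_l-a_{li})=c_i$, $i=1,\dots,k$, has at most $k!$ solutions.
\item[Effective Nullstellensatz~\cite{kollar}.] Suppose that polynomials $F_i$ in $k$ variables, of degree at most $d$, have no common zero over the algebraic closure. Then $1=\sum_ih_iF_i$ for polynomials $h_i$ over the same field, of degree at most $\max(3,d)^k$.
\end{description}

\begin{lem}\label{lem:field}
For every $k\ge1$ there are constants $\nu_k$ and $C_k$ with the following property. For every prime $p$, there are a set $S\subseteq\F_p^{\nu_k}$ with $|S|=p^k$ and a random pair $(\Theta,s)$, where $\Theta$ is a linear map on $\F_p^{\nu_k}$ and $s\in S$, such that
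\[
|\Theta S|\le p^2\ \text{ always},\qquad\Pr(\Theta\xi=\Theta s)\le C_k\,p^{-k}\ \text{ for every }\xi\in\F_p^{\nu_k}.
\]
\end{lem}

Someone who knows $\Theta$ can thus guess $\Theta s$ in $p^2$ attempts. Someone who does not know it needs of order $p^k$ attempts, even with points outside $S$.

\begin{proof}
Let $\omega_1,\dots,\omega_k$ be a basis of $\F_{p^k}$ over $\F_p$. The linear forms
\[
L_l(t)=\sum_{i=1}^k\omega_i^{p^l}t_i,\qquad l=1,\dots,k,
\]
are linearly independent over the algebraic closure $\overline{\F}_p$. Each is injective on $\F_p^k$, where it equals $(\sum_i\omega_it_i)^{p^l}$. For $a\in\F_p^k$, define
\[
P_a(t)=\prod_{l=1}^k\big(L_l(t)-L_l(a)\big).
\]
The Frobenius map on coefficients permutes the factors, so $P_a$ has coefficients in $\F_p$. It has degree $k$, and $P_a(a)=0$.

Put $E=\max(3,k^2)^k$. Let $\mathcal P$ be the space of polynomials in $\F_p[t_1,\dots,t_k]$ of degree at most $E+2k^2$. Its dimension $\nu_k$ does not depend on $p$. Identify $\F_p^{\nu_k}$ with the space of linear functionals on $\mathcal P$, and let $S$ consist of the $p^k$ evaluations at points of $\F_p^k$.

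Choose $a\in\F_p^k$ and a polynomial $W$ of degree at most $E+k^2$, uniformly and independently. Let $s$ be the evaluation at $a$, and define
\[
\Theta\xi=\big(\xi(1),\ \xi(P_a),\dots,\xi(P_a^k),\ \xi(P_aW),\dots,\xi(P_a^kW)\big).
\]
If $\xi$ is the evaluation at $t$, then $\Theta\xi$ is determined by the pair $(P_a(t),W(t))$. Hence $|\Theta S|\le p^2$.

Now fix any functional $\xi$. The equation $\Theta\xi=\Theta s$ says that
\begin{align}
\xi(1)=1,\qquad\xi(P_a^i)&=0\quad(1\le i\le k),\label{eq:moments}\\
\xi(P_a^iW)&=0\quad(1\le i\le k).\label{eq:test}
\end{align}
Call $a$ \emph{exceptional} if~\eqref{eq:moments} holds and the $k$ linear forms $W\mapsto\xi(P_a^iW)$ are linearly dependent. If $a$ is not exceptional, then~\eqref{eq:moments} and~\eqref{eq:test} hold together with conditional probability at most $p^{-k}$. It remains to bound the number of exceptional points by a constant.

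For each exceptional $a$ there is a nonzero univariate polynomial $\chi_a$, of degree at most $k$, such that
\begin{equation}\label{eq:kill}
\xi\big(\chi_a(P_a)\,W\big)=0\quad\text{for all $W$ of degree at most }E+k^2.
\end{equation}
We may assume that there are $k$ distinct exceptional points $a_1,\dots,a_k$. Let $V\subseteq\overline{\F}_p^{\,k}$ be the common zero set of the polynomials $\chi_{a_i}(P_{a_i})$. On $V$, each $P_{a_i}$ takes at most $k$ values. The theorem of Koll\'ar, R\'onyai and Szab\'o, in the coordinates $X_l=L_l(t)$, gives $|V|\le k^kk!$.

We claim that $P_a$ has a zero in $V$ for every exceptional $a$. Suppose that it has none. Write $\chi_a(X)=X^e\tilde\chi(X)$ with $\tilde\chi(0)\ne0$ and $e\le k$. The Nullstellensatz gives polynomials $h_0,\dots,h_k$ over $\F_p$, of degree at most $E$, with
\[
1=h_0P_a^e+\sum_{i=1}^kh_i\,\chi_{a_i}(P_{a_i}).
\]
Multiplying by $\tilde\chi(P_a)$, we get
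\[
\tilde\chi(P_a)=h_0\,\chi_a(P_a)+\sum_{i=1}^k\big(h_i\,\tilde\chi(P_a)\big)\,\chi_{a_i}(P_{a_i}).
\]
All multipliers on the right have degree at most $E+k^2$, so $\xi$ maps the right side to $0$ by~\eqref{eq:kill}. By~\eqref{eq:moments}, it maps the left side to $\tilde\chi(0)\ne0$. This contradiction proves the claim.

Finally, $P_a(t)=0$ forces $L_l(a)=L_l(t)$ for some $l$. By injectivity, each $t\in V$ is a zero of $P_a$ for at most $k$ points $a$. So there are at most $k^{k+1}k!$ exceptional points, and we can take $C_k=1+k^{k+1}k!$.
\end{proof}

\subsubsection{From Hidden Points to Pareto Fronts}

Fix $0<\epsilon\le1/16$.

\begin{definition}[Factor]
A factor consists of a cube $[0,1]^\nu$, a nonempty compact subset $S$, an invariant pseudo-metric $\rho\le\frac14\|\cdot\|_\infty$, and a random pair $(\tau,s)$, where $s\in S$ and $\tau\le\rho$ is an invariant pseudo-metric. The factor is \emph{plain} if $\tau=\rho$. We write
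\[
\Delta(x)=\min_{s'\in S}\rho(x-s'),\qquad S^\eta=\{x\in[0,1]^\nu:\Delta(x)\le\eta\},
\]
\[
q=\sup_{x\in[0,1]^\nu}\Pr\big(\tau(x-s)<4\epsilon\big).
\]
\end{definition}

Take $m$ independent factors, indexed by $j$, of which the last is plain. A state is $x=(x_1,\dots,x_m,u)$, where $x_j$ lies in the $j$th cube and $u\in[0,1]^{m-1}$. Choose $u^\circ$ uniformly in $[0,\frac12]^{m-1}$, independently of the factors, and define the bump
\[
\psi(x)=\max\Big(0,\ \epsilon-\tfrac14\sum_{j\le m}\tau_j(x_j-s_j)-\tfrac14\|u-u^\circ\|_1\Big).
\]
Write a displacement as $w=(w_1,\dots,w_m,w')$. The objectives and their semi-metrics are
\begin{equation}\label{eq:problem}
\begin{aligned}
f_j&=u_j+\Delta_j(x_j), & \ell_j&=|w'_j|+\rho_j(w_j)\qquad(j<m),\\
f_m&=m-\sum_{j<m}u_j+\Delta_m(x_m)-\psi(x),\quad & \ell_m&=2\|w'\|_1+2\sum_{j\le m}\tau_j(w_j).
\end{aligned}
\end{equation}
Only $f_m$ and $\ell_m$ can be random. Assumption~\ref{a1} follows from the triangle inequality and $\tau_m=\rho_m$. The objectives are Lipschitz with a constant depending only on $m$, so Assumption~\ref{a2} holds too. Their values lie in $[0,m+1]$. We will divide $\f$ and the $\ell_j$ by $m+1$ at the end, which preserves Assumptions~\ref{a1}--\ref{a3} and divides the indicator by $m+1$.

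\begin{lem}\label{lem:problem}
Problem~\eqref{eq:problem} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let $y\in\Y^*$, $\eta>0$ and $\lambda\ge1$. With $\sigma=\eta/(4m\lambda)$ and $\Lambda=\lceil24m^2\lambda\rceil$,
\begin{align*}
\N(\X_y^\eta,\ell_j,\eta/\lambda)&\le\Lambda\,\N(S_j^{3m\eta},\rho_j,\sigma)\qquad(j<m),\\
\N(\X_y^\eta,\ell_m,\eta/\lambda)&\le\Lambda^{m-1}\prod_{j\le m}\N(S_j^{3m\eta},\tau_j,\sigma).
\end{align*}
\item Every algorithm with budget $v$ that knows the construction, but not its random choices, satisfies
\[
\Pr\Big(\Ind\le\frac{\epsilon}{2m}\Big)\le v\,(16\epsilon)^{m-1}\prod_{j\le m}q_j .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) First, $y_j\le1$ for $j<m$. Indeed, $\Delta_j\le\frac14$, so a state with $f_j>1$ has $\Delta_j>0$ and $u_j>\frac34$, and hence $\psi=0$. Moving $x_j$ into $S_j$ then lowers $f_j$ and raises no objective.

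Let $x\in\X_y^\eta$, and put $c_j=y_j+\eta-u_j\ge\Delta_j(x_j)$ for $j<m$. Form $\bar x$ by moving every $x_j$ to a nearest point of $S_j$ and replacing $u$ by $(y_1,\dots,y_{m-1})$. Then $f_j(\bar x)=y_j$ for $j<m$. Since $y$ is Pareto optimal, $f_m(\bar x)\ge y_m\ge f_m(x)-\eta$. Using $\tau_j\le\rho_j$, we obtain
\begin{align*}
-\eta&\le f_m(\bar x)-f_m(x)\\
&\le-\sum_{j<m}(c_j-\eta)-\Delta_m(x_m)+\tfrac14\sum_{j\le m}\Delta_j(x_j)+\tfrac14\sum_{j<m}(c_j+\eta)\\
&\le-\tfrac12\Big(\sum_{j<m}c_j+\Delta_m(x_m)\Big)+\tfrac54(m-1)\eta.
\end{align*}
Thus $\sum_{j<m}c_j+\Delta_m(x_m)\le3m\eta$, and therefore
\[
\X_y^\eta\subseteq\prod_{j\le m}S_j^{3m\eta}\times\prod_{j<m}[y_j-3m\eta,\ y_j+3m\eta].
\]
Each interval splits into $\Lambda$ pieces of length at most $\sigma$. Taking products of covers gives both bounds.

(ii) The objectives sum to $m+\sum_j\Delta_j-\psi$. At $x^\circ=(s_1,\dots,s_m,u^\circ)$ this sum equals $m-\epsilon$. If the indicator is at most $\epsilon/(2m)$, then some evaluated state $x$ has $f_j(x)\le f_j(x^\circ)+\epsilon/(2m)$ for all $j$. Summing over $j$ gives $\psi(x)\ge\epsilon/2$.

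Fix the random seed of the algorithm, and consider the states that it evaluates when $\psi$ is replaced by $0$. These states do not depend on the random choices of the construction. The true run follows the same sequence until it first meets $\{\psi>0\}$. For a fixed state, $\psi(x)>0$ requires $\tau_j(x_j-s_j)<4\epsilon$ for all $j\le m$ and $|u_j-u_j^\circ|<4\epsilon$ for all $j<m$. By independence, this has probability at most $(16\epsilon)^{m-1}\prod_jq_j$. A union bound finishes the proof.
\end{proof}

\subsubsection{The Optimal Exponents}

\begin{thm}[The price of unknown smoothness]\label{thm:lower}
Let $m\ge2$, $\mathbf d\in[0,\infty)^m$ and $\beta>0$. There are $n$ and $D$ such that the following hold for all sufficiently small $\epsilon$.
\begin{enumerate}[label=(\alph*)]
\item For every blind algorithm with budget $v\le\epsilon^{-\dsum+\beta}$, there is a Lipschitz problem in $\mathcal F(n,D,\mathbf d)$ on which $\Ind>\epsilon$ with probability at least $1/2$. This remains true if the algorithm is given all objectives and semi-metrics in full, except those of one index at which $d_j$ is largest.
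\item For every informed algorithm with budget $v\le\epsilon^{-\dmax+\beta}$, there is a Lipschitz problem in $\mathcal F(n,D,\mathbf d)$ on which $\Ind>\epsilon$ with probability at least $1/2$.
\end{enumerate}
The algorithms may be randomized and may depend on $n$, $D$, $\mathbf d$ and $\epsilon$.
\end{thm}

\begin{proof}
Number the objectives so that $d_m=\max_jd_j$. Fix a small $\gamma\in(0,\frac14)$ and put $K_j=\lfloor(1-2\gamma)d_j/\gamma\rfloor$. Fix an integer $\nu\ge\max(1,K_m)$ with $\nu\ge\nu_k$ for all $1\le k\le K_m$. The decision space will have dimension $n=m\nu+m-1$. Implied constants below depend only on $m$, $\mathbf d$ and $\gamma$.

Choose a prime $p\in[\epsilon^{-\gamma},2\epsilon^{-\gamma}]$. Let $\tn{w}$ be the sup-norm distance from $w$ to the integer lattice. All factors use the cube $[0,1]^\nu$ and the pseudo-metric
\[
\rho(w)=\alpha\tn{w},\qquad\alpha=8\nu^2p^2\epsilon=O(\epsilon^{1-2\gamma}).
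\]
For small $\epsilon$ we have $\alpha\le\frac14$, as required. Moreover,
\begin{equation}\label{eq:sizes}
\epsilon^{-(1-2\gamma)d_j+\gamma}\le p^{K_j}=O(\alpha^{-d_j}).
\end{equation}

\emph{Plain factors of order $k\ge0$.} Let $S=\{0,\frac1p,\dots,\frac{p-1}p\}^k\times\{0\}^{\nu-k}$ and $\tau=\rho$, and let $s$ be uniform in $S$. The event $\rho(x-s)<4\epsilon$ implies $\tn{x-s}<1/(2p)$, which holds for at most one point of $S$. So $q\le p^{-k}$.

\emph{Hidden factors of order $k\ge1$.} Take the objects of Lemma~\ref{lem:field}, padded with zero coordinates to dimension $\nu$. Represent residues by $0,\dots,p-1$, and divide $S$ and $s$ by $p$. Let $\tilde\Theta$ be the integer matrix formed by the rows of $\Theta$ and the rows of $p$ times the identity. Put
\[
\tau(w)=8\nu p\epsilon\,\tn{\tilde\Theta w}.
\]
Each row of $\tilde\Theta$ has $\ell^1$-norm at most $\nu p$, so $\tau\le\rho$.

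Suppose that $\tau(x-s)<4\epsilon$, that is, $\tn{\tilde\Theta(x-s)}<1/(2\nu p)$. Since $ps$ is integral, the added rows show that $\|px-\xi\|_\infty<1/(2\nu p)$ for an integer vector $\xi$, which is determined by $x$ alone. Then $\|\Theta(x-\xi/p)\|_\infty<1/(2p)$, and hence $\tn{\Theta(\xi/p-s)}<1/p$. The last vector has coordinates in $\frac1p\mathbb Z$, so $\Theta\xi\equiv\Theta(ps)\pmod p$. Lemma~\ref{lem:field} now gives $q\le C_kp^{-k}$.

\emph{Covering numbers.} Use the notation of Lemma~\ref{lem:problem}(i). Modulo $\mathbb Z^\nu$, the set $S^{3m\eta}$ lies in $S+[-3m\eta/\alpha,3m\eta/\alpha]^\nu$. The cube in this sum splits into $\Lambda^\nu$ subcubes of $\rho$-diameter at most $\sigma$. So a factor of order $k$, of either kind, satisfies
\begin{equation}\label{eq:coverrho}
\N(S^{3m\eta},\rho,\sigma)\le p^k\Lambda^\nu.
\end{equation}
In a hidden factor, $S$ splits into at most $p^2$ classes of $\tau$-diameter zero. The sum of a class and a subcube has $\tau$-diameter at most $\sigma$. Therefore
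\begin{equation}\label{eq:covertau}
\N(S^{3m\eta},\tau,\sigma)\le p^2\Lambda^\nu.
\end{equation}
If $\sigma\ge\alpha$, all these covering numbers equal $1$.

\emph{Proof of (a) when $d_m>0$.} Take $\gamma$ so small that $K_m\ge2(m-1)$. For $j<m$, let the $j$th factor be hidden of order $K_j$, or plain of order $0$ if $K_j=0$. Let the last factor be plain of order $K_m-2(m-1)$.

We check Assumption~\ref{a3}. If $\sigma\ge\alpha$, Lemma~\ref{lem:problem}(i) bounds every $\N(\X_y^\eta,\ell_j,\eta/\lambda)$ by $\Lambda^{m-1}$. If $\sigma<\alpha$, the same lemma and~\eqref{eq:sizes}--\eqref{eq:covertau} give, for every $j\le m$,
\[
\N(\X_y^\eta,\ell_j,\eta/\lambda)\le\Lambda^np^{K_j}=O(\Lambda^n\sigma^{-d_j})=O(\lambda^{n+d_j}\eta^{-d_j}).
\]
So every realization, after division by $m+1$, lies in $\mathcal F(n,D,\mathbf d)$ for a constant $D$ that does not depend on $\epsilon$.

By Lemma~\ref{lem:problem}(ii) and~\eqref{eq:sizes}, the probability of reaching accuracy $\epsilon'=\epsilon/(2m(m+1))$ on the rescaled problem is
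\[
O\big(v\,\epsilon^{m-1}p^{-\sum_jK_j+2(m-1)}\big)=O\big(v\,\epsilon^{\dsum-\gamma(2\sum_jd_j+3m)}\big).
\]
Choose $\gamma$ with $\gamma(2\sum_jd_j+3m)<\beta$. If $v\le(\epsilon')^{-\dsum+\beta}$, this probability tends to $0$ with $\epsilon$. For small $\epsilon$, some realization therefore defeats the algorithm with probability at least $1/2$. Only $f_m$ and $\ell_m$ were withheld. Renaming $\epsilon'$ as $\epsilon$ gives the claim.

\emph{Proof of (b), and of (a) when $d_m=0$.} Let the first $m-1$ factors be plain of order $0$, and let the last be plain of order $K_m$. Assumption~\ref{a3} holds by the same computation. The semi-metrics are now deterministic, so Lemma~\ref{lem:problem}(ii) applies to informed algorithms. It bounds the success probability by $O(v\,\epsilon^{m-1}p^{-K_m})=O(v\,\epsilon^{\dmax-\gamma(2d_m+1)})$, and we conclude as before. If $d_m=0$, then $\dsum=\dmax$, so this also proves (a).
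\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, $\dmax$ and $\dsum$ are exactly the best exponents that informed and blind algorithms, respectively, can guarantee for all $n$ and $D$.

\subsection{Illustration}

The semi-metrics in Theorem~\ref{thm:lower} contain periodic terms. A polynomial gap also appears in the familiar situation where an objective is a Lipschitz function of a few unknown linear features. We use the multivariate Remez inequality~\cite{remez} in the following form. For a nonzero polynomial $P$ of degree at most $2$ on a fixed cube, the set $\{|P|\le\delta\}$ has volume $O((\delta/\sup|P|)^{1/2})$.

\begin{thm}[A gap for seminorms]\label{thm:ridge}
There are absolute constants $D$ and $c>0$ with the following property. Consider the bi-objective Lipschitz problems in $\mathcal F(17,D,(4,4))$ whose semi-metrics are seminorms, and let $\epsilon$ be small. An informed algorithm reaches $\Ind\le\epsilon$ on all of them with $\epsilon^{-5}(\ln\frac1\epsilon)^{O(1)}$ evaluations. A blind algorithm that does so with probability at least $1/2$ on each of them needs at least $c\,\epsilon^{-11/2}$ evaluations.
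\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b). For the lower bound we use~\eqref{eq:problem} with two factors, both with $\rho=\frac14\|\cdot\|_\infty$. The second factor is plain, with $S_2=[0,1]^2$ and $s_2$ uniform. Thus $q_2=O(\epsilon^2)$.

The first cube is $[0,1]^{14}$. Write its points as $(\mu,Y)$, where $\mu\in\mathbb R^4$ and $Y$ is a symmetric $4\times4$ matrix, and let
\[
S_1=\{(t,tt^{\top}):t\in[0,1]^4\}.
\]
Choose $a\in[0,1]^4$ and $\theta\in[1,2]^4$ uniformly and independently. Put $s_1=(a,aa^\top)$ and
\[
\Theta(\mu,Y)=\big(\theta^\top\mu,\ \theta^\top Y\theta,\ \operatorname{tr}Y-2a^\top\mu\big),\qquad\tau_1(w)=\tfrac1{256}\|\Theta w\|_\infty\le\rho(w).
\]
The decision space has dimension $14+2+1=17$, and $\ell_1$ and $\ell_2$ are seminorms.

The set $S_1$ is a Lipschitz image of a four-dimensional cube. Its image $\Theta S_1$ lies in a fixed bounded part of the surface $\{(\zeta,\zeta^2,\zeta'):\zeta,\zeta'\in\mathbb R\}$. Put $\bar\eta=\min(\eta,1)$. In the notation of Lemma~\ref{lem:problem}(i),
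\begin{gather*}
\N(S_1^{6\eta},\rho,\sigma)=O(\lambda^{14}\bar\eta^{-4}),\qquad
\N(S_1^{6\eta},\tau_1,\sigma)=O(\lambda^{3}\bar\eta^{-2}),\\
\N(S_2^{6\eta},\rho,\sigma)=O(\lambda^{2}\bar\eta^{-2}).
\end{gather*}
So Assumption~\ref{a3} holds with $d_1=d_2=4$.

It remains to bound $q_1$. Fix $(\mu,Y)$, put $\Sigma=Y-\mu\mu^\top$ and $\delta=1024\epsilon$, and let $\vartheta=\max(\delta,\max_{i,l}|\Sigma_{il}|)$. The event $\tau_1((\mu,Y)-s_1)<4\epsilon$ implies
\[
|\theta^\top\Sigma\theta|\le17\delta,\qquad|\theta^\top(a-\mu)|\le\delta,\qquad\big|\,\|a-\mu\|_2^2+\operatorname{tr}\Sigma\,\big|\le\delta.
\]
The first condition involves only $\theta$ and has probability $O(\sqrt{\delta/\vartheta})$. This is trivial if $\vartheta=\delta$. Otherwise it follows from the Remez inequality, because $\sup_{\theta\in[1,2]^4}|\theta^\top\Sigma\theta|$ is a norm on symmetric matrices.

Given $\theta$, the second condition confines the component of $a-\mu$ along $\theta$ to an interval of length $O(\delta)$. Given that component, the third condition confines the squared length of the orthogonal component to a subinterval of $[0,5\vartheta]$ of length at most $2\delta$. In $\mathbb R^3$, such a shell has volume $O(\delta\sqrt\vartheta)$. Hence
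\[
q_1=O\big(\sqrt{\delta/\vartheta}\cdot\delta\cdot\delta\sqrt\vartheta\big)=O(\epsilon^{5/2}).
\]
By Lemma~\ref{lem:problem}(ii), the success probability is $O(v\,\epsilon\cdot\epsilon^{5/2}\cdot\epsilon^2)=O(v\,\epsilon^{11/2})$. Rescaling the objectives changes only the constant.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{a1}--\ref{a3}, the additive epsilon indicator can be driven to zero at a polynomial rate, with no conflict-dimension offset and no partition fitted to the objectives. The best exponent that holds for all dimensions and regularity constants is $m-1+\max_jd_j$ when the semi-metrics are known, and $m-1+\sum_jd_j$ when they are not. The principle that smoothness only needs to exist, and need not be known, therefore fails once there are two objectives with different geometries.

Three questions remain open. The dimension in Theorem~\ref{thm:lower} grows as $\beta$ decreases, so the exact exponent for given $n$ and $D$ is not determined. For seminorms, Theorem~\ref{thm:ridge} establishes a polynomial gap but not its largest possible size. Finally, we do not know whether the blind rate can be attained in time polynomial in the budget.

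\end{document}
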